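# The optimal rate of convergence to a globally strict equilibrium with many players

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen, Héliou and Mertikopoulos showed that hedging converges to a globally strict equilibrium at the asymptotic rate $\exp(-\Omega(t^{1-\beta}))$ for $\beta\in(1/2,1)$, and noted that bounded noise allows any $\beta>0$. We determine the best rate that can be guaranteed in every round, uniformly in the number of players $N$. Consider games with a fixed number of actions, payoffs in $[0,1]$, and a globally strict equilibrium of fixed, known margin $a\in(0,1)$. The optimal worst-case error per player is $\exp(-(c_*(a)+o(1))\sqrt t)$ for an explicit constant $c_*(a)$, and reaching the equilibrium takes $(1+o(1))(\log N)^2/c_*(a)^2$ rounds in the worst case. The lower bound covers centralized, randomized rules with exact mixed payoff observations. The upper bound is attained by an uncoupled rule in which each player sees only a $[0,1]$-valued unbiased estimate of their own payoff vector.

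## 1. Introduction

We study two questions. If a game has an equilibrium that attracts learning from every starting point, how many rounds does a large population need to reach it? And do exact observations, or a central coordinator, shorten the wait?

Our starting point is the work of Cohen, Héliou and Mertikopoulos [5]. They call an equilibrium $x^*$ *globally strict* if a variational inequality with margin $a>0$ holds on the whole strategy space. Under noise of finite variance, they prove that Hedge with step-size proportional to $t^{-\beta}$, $\beta\in(1/2,1)$, satisfies $\|x(t)-x^*\|=O(e^{-\mu t^{1-\beta}})$ for some $\mu>0$. They remark that the multiplicative constant is linear in the dimension of the game, and that every $\beta>0$ is admissible when the noise is bounded. The exponent $1/2$ thus looks like a by-product of the noise.

Their estimate, however, holds from an unspecified round onward. We show that, for bounds that hold in every round with a constant polynomial in $N$, **no learning rule can go beyond the exponent $1/2$, even without noise**. We also find the exact coefficient of $\sqrt t$. With a fixed number of actions, payoffs in $[0,1]$ and a known margin $a\in(0,1)$, it is

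$$
c_*(a)=\left(2\int_0^\infty\Big[a-\frac{\log(\cosh r-a\sinh r)}{r}\Big]_+dr\right)^{1/2}. \tag{1}
$$

A guarantee $\mathbb E\|x(t)-x^*\|\le CNe^{-c\sqrt t}$, valid for all $N$ and $t$, is achievable if $c<c_*(a)$ and impossible if $c>c_*(a)$. The constant is the same for a coordinator with exact mixed payoffs as for isolated players with sampled payoff vectors.

The square root has a simple explanation. Global strictness constrains only a sum over players, so the payoffs seen by one player can be made to look like biased coin tosses. When a fraction $\varepsilon$ of the players use the wrong action, a player needs about $\log(1/\varepsilon)$ rounds of evidence before switching. Halving the error therefore costs about $\log(1/\varepsilon)$ rounds, and these costs add up to order $\log^2(1/\varepsilon)$.

**Related work.** The results of [5] have been extended to variationally stable games [14] and to other regularizers, feedback models and solution sets [3, 8]. Near a strict equilibrium, projection methods converge in finite time [8] and momentum gives superlinear rates [13]. These statements are local or concern a fixed game, so they are compatible with ours. Exponential lower bounds are known for regularized learning in dominance-solvable games [18] and potential games [2]. They concern particular algorithms, and [18] removes its obstruction by discounting the past.

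The closest upper bounds come from optimization. Under the Minty condition, which global strictness implies, variational inequalities can be solved in time polynomial in the dimension [1]. Ding and Wang [6] minimize $\ell_1$-sharp convex functions of $n$ variables, with fixed condition number, in $O(\log n\log(1/\varepsilon))$ steps. This already suggests an upper bound of order $\log^2N$ for our problem. By comparison, $\Theta(\log N)$ queries are necessary and sufficient for a correlated equilibrium of small constant accuracy in binary-action games [9]. To our knowledge, neither a lower bound of order $\log^2N$ for globally strict games nor a rule attaining (1) was known.

We borrow several ideas. Hiding each member of a sequence of random linear functions behind its predecessor goes back to Nemirovski [16], and the logarithmic cost of evidence is familiar from change detection [12]. Exact observations are a known obstacle: one mixed query can identify a matrix game with entries in a given countable set [10]. We handle them by combining Gaussian perturbation, as used in differential privacy [7], with round elimination [15]. Our algorithm draws on the discounted small-stake strategies of Kapralov and Panigrahy [11], on nonlinear exponential potentials [4], and on coin betting [17].

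**Organization of the paper.** Section 2 fixes notation. Section 3 describes the feedback models and the algorithm. Section 4 states the results and then proves them, and Section 5 concludes. Two lemmas used for the lower bound are proved in Appendix A.

## 2. Preliminaries

There are $N$ players, each with actions $\{0,\dots,m-1\}$, where $m\ge2$. Player $i$ receives $u_i(s)\in[0,1]$ at the pure profile $s$. For a mixed profile $x$, let $v_{ik}(x)=u_i(k;x_{-i})$ be the expected payoff of action $k$, and let $v_i(x)=(v_{ik}(x))_k$. We write $\|\cdot\|$ for the $\ell_1$ norm and $d$ for the Hamming distance. Logarithms are natural.

Let $s^*$ be a pure profile and $x^*$ the corresponding mixed profile, so that $\|x-x^*\|=2\sum_i(1-x_{is_i^*})$. Following [5], $x^*$ is a *globally strict equilibrium with margin $a$* if

$$
\langle v(x),x-x^*\rangle\le-\tfrac a2\|x-x^*\|\qquad\text{for all }x. \tag{2}
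$$

It is then the only Nash equilibrium. Both sides of (2) are expectations over $s\sim x$, so (2) is equivalent to

$$
\sum_i\big[u_i(s_i^*;s_{-i})-u_i(s)\big]\ge a\,d(s,s^*)\qquad\text{for all pure }s. \tag{3}
$$

We denote the class of such games by $\mathcal G(N,m,a)$.

For $b\in(0,1)$, put

$$
\Lambda_b(r)=\log(\cosh r-b\sinh r),\qquad h_b(r)=b-\Lambda_b(r)/r .
$$

Here $\Lambda_b$ is the cumulant generating function of a random sign with mean $-b$. By strict convexity, $h_b$ has negative derivative on $(0,\infty)$, where it decreases from $2b$ to $b-1$. Let $\lambda_b$ be its zero. Then

$$
\Lambda_b(\lambda_b)=b\lambda_b,\qquad \tfrac12c_*(b)^2=\int_0^{\lambda_b}h_b(r)\,dr=\int_0^{2b}h_b^{-1}(z)\,dz. \tag{4}
$$

The function $c_*$ is continuous and increasing. For orientation, $c_*(a)^2\sim8a^2$ as $a\to0$, and $c_*(1/2)^2\approx2.36$.

## 3. Learning via discounted hedging

The two bounds use different information models.

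For the lower bound, a *learning rule* is any procedure of the following kind. In round $t$ it announces a mixed profile $x(t)$, selects up to $N^2$ linear functionals of the payoff table $(u_i(s))_{i,s}$, and learns their exact values. Its choices are measurable functions of earlier answers and a random seed, and may depend on $N,m,a$. For $N\ge2m$, such a rule can observe both the mixed payoff vectors $v(x(t))$ and the pure payoff vectors $v(s(t))$ at a sampled profile $s(t)\sim x(t)$.

For the upper bound, player $i$ sees only a signal $\hat v_i(t)$ such that

$$
\hat v_i(t)\in[0,1]^m,\qquad \mathbb E[\hat v_i(t)\mid\text{history before round }t]=v_i(x(t)). \tag{H}
$$

Mixed and pure payoff observations both satisfy (H).

Our algorithm takes parameters $b\in(0,1)$ and $c\in(0,c_*(b))$. Put $\ell_t=c\sqrt t$, $w_t=e^{\ell_t}$ and $\nu=c^2/2$. By (4), we can choose $z_1\in(0,2b/\nu)$ and $\vartheta\in(0,1)$ so that

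$$
\gamma(z)=\vartheta\,h_b^{-1}(\nu z),\qquad 0\le z\le z_1,
$$

has integral greater than $1$. Extend $\gamma$ to a nonnegative, compactly supported Lipschitz function on $\mathbb R$. On $[0,z_1]$ we have $\gamma(z)>0$ and $h_b(\gamma(z))>\nu z$. Hence there is $\delta\in(0,1/3)$ with

$$
\exp\big(\Lambda_b(\gamma(z))-b\gamma(z)+\nu z\gamma(z)\big)\le1-3\delta\qquad(0\le z\le z_1). \tag{5}
$$

Finally, define

$$
\Gamma(z)=\int_0^z\gamma(r)\,dr-\delta_0,\qquad \theta(r)=\frac{\sinh r}{\cosh r-b\sinh r},
$$

where $\delta_0>0$ is small enough that $\Gamma(z_1)\ge1$ and $\nu\delta_0\le\delta/2$.

The remaining constants are chosen in this order: a small $\kappa>0$, then $M=4m/(\kappa\delta)$, then a large integer $t_0$. None depends on $N$.

> **Algorithm 1 (run separately by each player).**
> Play uniformly before round $t_0$. Then give every action $k$ the *credit* $y_k=M+\kappa\log(1+me^{\delta_0\ell_{t_0}})$. In each round $t\ge t_0$:
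>
> 1. Let the *leader* $j$ be the first action of least credit. Let $p$ attain the following minimum over the simplex:
> $$\Phi(y)=\min_p\big\{\langle p,y\rangle-M(1-\|p\|_2^2)\big\}.$$
> 2. For $k\ne j$, put $z_k=y_k/\ell_t$ and
> $$Y_k=e^{-\ell_t\Gamma(z_k)},\qquad Y=\sum_{k\ne j}Y_k,\qquad \sigma_k=\kappa\,\theta(\gamma(z_k))\frac{Y_k}{1+Y}.$$
> 3. Play $x=p+\sum_{k\ne j}\sigma_k(e_k-e_j)$, where the $e_k$ are unit vectors, and observe $\hat v$.
> 4. For every $k$, set $\Delta_k=\langle\hat v,x\rangle-\hat v_k+b(1-x_k)$ and update
> $$y_k\leftarrow\frac{w_t(y_k+\Delta_k)+1}{w_{t+1}}.$$

An action's credit falls when the player regrets not using it. The vector $p$ is a smoothed choice of the leader. The $\sigma_k$ are small side bets on the other actions, given by exponential weights with the state-dependent step-size $\gamma(z_k)$.

Since $p$ is the Euclidean projection of $-y/(2M)$ onto the simplex, $p_j=\max_kp_k\ge1/m$. Also $0\le\theta(r)\le1/(1-b)$ for $r\geq 0$. We require $\kappa\le(1-b)/(2m)$, so that $\sum_k\sigma_k\le1/(2m)$ and $x$ is a mixed strategy.

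## 4. Analysis and results

### 4.1. Statement of the results

Throughout, $m\ge2$ and $a\in(0,1)$ are fixed. We begin with the lower bound.

**Theorem 1.** *For every $c>c_*(a)$ there is $\alpha>0$ with the following property. For all large $N$, every learning rule and every round $t\le(\log N)^2/c^2$, some game in $\mathcal G(N,m,a)$ satisfies*

$$
\mathbb P\big(\|x(t)-x^*\|\ge\alpha Ne^{-c\sqrt t}\big)\ge1-o(1).
$$

*The $o(1)$ term vanishes as $N\to\infty$, uniformly in the rule and in $t$.*

Algorithm 1 matches this bound with much less information.

**Theorem 2.** *For every $c\in(0,c_*(a))$, there are parameters for Algorithm 1 and a constant $C$, depending only on $m,a,c$, with the following property. For every $N$ and every game in $\mathcal G(N,m,a)$, if all players run the algorithm with signals satisfying (H), then*

$$
\mathbb E\|x(t)-x^*\|\le CNe^{-c\sqrt t}\qquad\text{for all }t\ge1.
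$$

To combine the two, define the optimal worst-case error per player by

$$
R_t=\sup_N\ \inf_{\text{rules}}\ \sup_{\mathcal G(N,m,a)}\frac{\mathbb E\|x(t)-x^*\|}{N}.
$$

For $N<2m$, we also allow the rule to observe $v(x(t))$. Let $T_N$ be the least $t$ for which some rule ensures, in every game of $\mathcal G(N,m,a)$, that a profile drawn from $x(t)$ equals $s^*$ with probability at least $1/2$.

**Corollary 3.** *We have*

$$
\lim_{t\to\infty}\frac{\log(1/R_t)}{\sqrt t}=c_*(a),\qquad \lim_{N\to\infty}\frac{T_N}{(\log N)^2}=\frac1{c_*(a)^2}.
$$

**Corollary 4.** *Let $\mu>0$ and $\beta\in[0,1)$. Suppose that for each $N$ some learning rule satisfies $\mathbb E\|x(t)-x^*\|\le C_Ne^{-\mu t^{1-\beta}}$ for all $t$ and all games in $\mathcal G(N,m,a)$. Then*

$$
\log C_N\ge(\mu-o(1))\Big(\frac{\log N}{c_*(a)}\Big)^{2-2\beta}.
$$

*In particular, $C_N$ cannot be polynomial in $N$ if $\beta<1/2$.*

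**Remark 1.** Corollary 4 does not contradict the asymptotic rates of [5]. It shows that their extension to $\beta<1/2$ cannot hold in every round with a constant linear in the dimension, whether for Hedge or for any other rule.

**Remark 2.** The exponent $1/2$ remains attainable under the finite-variance noise of [5]. Suppose the signals are unbiased and each coordinate has conditional second moment at most $V^2$, where $V\ge1$. Truncating each coordinate at $\pm V^2/a$ introduces a bias of at most $a/4$. After affine rescaling to $[0,1]$, the conditional mean of the signal satisfies (2) at $x(t)$ with margin $a^2/(4V^2)$. This is all that the proof of Theorem 2 uses, so its conclusion holds for every $c<c_*(a^2/(4V^2))$.

For Theorem 1, we build a game from a list of random payoff tables. At each profile, the game pays according to the first table that passes a test certifying (3). The $t$-th table almost always passes at a profile chosen without knowledge of it, so each round uncovers at most one new table. For Theorem 2, we show that the credits never become negative, which amounts to a regret bound with rapidly growing weights.

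### 4.2. Proofs

**Proof of Theorem 1.** Denote the round in the statement by $T+1$, so that $T$ rounds of answers are available. Choose $b\in(a,1)$ and $c_1$ with $c_*(b)<c_1<c$. Put $\Lambda=\Lambda_b$, $\lambda=\lambda_b$ and

$$
\eta=\frac{b-a}5,\qquad a_1=a+\eta=b-4\eta,\qquad \varepsilon_t=\varepsilon_0e^{-c_1\sqrt t},\qquad n_t=\eta\varepsilon_tN,
$$

where $\varepsilon_0\in(0,1/2]$ is a small constant. For $t\le T+1$ we have $n_t\ge\eta\varepsilon_0N^{1-c_1/c}$. Call a quantity *negligible* if it is at most $\exp(-N^{\Omega(1)})$, uniformly in $T$.

*Step 1: the hidden data.* We describe one player; the players receive independent copies. Draw a deadline $\tau\in\{1,2,\dots,\infty\}$ with $\mathbb P(t\le\tau<\infty)=\varepsilon_t$ for $t\ge1$. The player's equilibrium action is $s^*=\mathbf 1\{\tau<\infty\}$.

Given $\tau$, draw independent signs $g_t\in\{\pm1\}$. If $t>\tau$, set $g_t=1$. If $t\le\tau$, let

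$$
\mathbb P(g_t=g\mid\tau)=\frac{1-bg}2\,e^{rg-\Lambda(r)},\qquad r=\lambda\frac{\varepsilon_\tau}{\varepsilon_t}, \tag{6}
$$

with $\varepsilon_\infty=0$. This sign has mean $\Lambda'(r)$, which is $-b$ when $\tau=\infty$.

Let $\mathcal F_t$ be generated by the variables $g_l$ and $\mathbf 1\{\tau\le l\}$, $l\le t$, of all players. Define

$$
\bar s_t=\mathbf 1\{\tau<t\},\qquad q_t=\mathbb P(t\le\tau<\infty\mid\mathcal F_{t-1})=\mathbb P(s^*\ne\bar s_t\mid\mathcal F_{t-1}).
$$

By Lemma A.1, we can fix $\varepsilon_0$ so that, for all $t\ge1$,

$$
\mathbb E[g_t\mid t\le\tau<\infty]\ge b,\qquad \mathbb P(q_t>\eta)\le\eta\varepsilon_t/4. \tag{7}
$$

From now on we restore the player index, and $s^*$ and $\bar s_t$ denote profiles. The players' data remain independent given $\mathcal F_t$.

*Step 2: the game.* For $1\le t\le T$, define the table

$$
H^t_{i0}=\frac{1-g_{it}}2,\qquad H^t_{i1}=\frac{1+g_{it}}2,\qquad H^t_{ik}=0\quad(k\ge2).
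$$

Also set $H^0=0$ and $H^{T+1}_{ik}=\mathbf 1\{k=s_i^*\}$. For $1\le t\le T$, the test statistic is

$$
\phi_t(s)=\sum_i\Big[H^t_{is_i}-H^t_{i\bar s_{it}}+a_1\mathbf 1\{s_i\ne\bar s_{it}\}\Big]. \tag{8}
$$

Its terms lie in $[-2,2]$. Let $\phi_t^{-i}$ be the same sum without the $i$-th term, and define

$$
\chi_t(z)=\min\{1,[z/n_t-2]_+\},\qquad \pi_t^i(s)=\prod_{l<t}\chi_l\big(\phi_l^{-i}(s)\big)\quad(1\le t\le T+1).
$$

With $\pi^i_{T+2}=0$, the weights $\omega_t^i=\pi_t^i-\pi_{t+1}^i$ are nonnegative, sum to one, and do not depend on $s_i$. Put

$$
u_i^0(s)=\sum_{t=1}^{T+1}\omega_t^i(s)H^t_{is_i}=\sum_{t=1}^{T+1}f_t(i,s),\qquad f_t(i,s)=\pi_t^i(s)\big(H^t_{is_i}-H^{t-1}_{is_i}\big).
$$

These payoffs lie in $[0,1]$, and $f_t$ is $\mathcal F_t$-measurable for $t\le T$.

*Step 3: global strictness.* Let $\psi_t=\sum_i(g_{it}-a_1)\mathbf 1\{t\le\tau_i<\infty\}$. By (7), $\mathbb E\psi_t\ge4n_t$. The terms are independent, bounded by $2$ in absolute value, and have second moment at most $4\varepsilon_t$. By Bernstein's inequality, $\psi_t\ge3n_t$ for all $t\le T$, except with negligible probability. We work on this event for the rest of the step.

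For $t\le T$ and every profile $s$, the definitions and the triangle inequality give

$$
\begin{aligned}
\sum_i\big(H^t_{is_i^*}-H^t_{is_i}\big)&=\psi_t-\phi_t(s)+a_1\big[d(s^*,\bar s_t)+d(s,\bar s_t)\big]\\
&\ge\psi_t-\phi_t(s)+a_1d(s,s^*).
\end{aligned} \tag{9}
$$

Define $\pi_t$ and $\omega_t$ as in Step 2, with $\phi_l$ in place of $\phi_l^{-i}$. If $t\le T$ and $\omega_t(s)>0$, then $\phi_t(s)<3n_t\le\psi_t$, so the left side of (9) is at least $a_1d(s,s^*)$. For $t=T+1$ that sum equals $d(s,s^*)$.

Each $\chi_l$ is $1/n_l$-Lipschitz, so $|\pi_t^i-\pi_t|\le2T/n_{T+1}$ and $\sum_t|\omega_t^i-\omega_t|\le4T^2/n_{T+1}$. Only players with $s_i\ne s_i^*$ contribute to (3). Therefore, for all $s$,

$$
\sum_i\big[u_i^0(s_i^*;s_{-i})-u_i^0(s)\big]\ge\Big(a_1-\frac{4T^2}{n_{T+1}}\Big)d(s,s^*). \tag{10}
$$

*Step 4: each table hides the next.* Fix $t\le T$ and call player $i$ *exceptional* if $q_{it}>\eta$. By (7) and Chernoff's bound, the $\mathcal F_{t-1}$-measurable event that at most $n_t/2$ players are exceptional has probability at least $1-e^{-n_t/12}$.

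Condition on $\mathcal F_{t-1}$ and fix $s$. The $i$-th term of (8) is nonpositive if $s_i=\bar s_{it}$ or $\bar s_{it}=1$. Otherwise it is at most $g_{it}+a_1$, and if the player is not exceptional,

$$
\mathbb E[g_{it}+a_1\mid\mathcal F_{t-1}]\le-b+2q_{it}+a_1\le-2\eta.
$$

By Hoeffding's lemma, each non-exceptional term $X$ thus satisfies $\mathbb E[e^{\eta X}\mid\mathcal F_{t-1}]\le1$. On the event above, the exceptional terms contribute at most $n_t$. Markov's inequality then gives

$$
\mathbb P\big(\phi_t^{-i}(s)>2n_t\mid\mathcal F_{t-1}\big)\le e^{-\eta n_t}\qquad\text{for all }i,s.
$$

Since $|f_{t+1}(i,s)|\le\mathbf 1\{\phi_t^{-i}(s)>2n_t\}$, we obtain

$$
\mathbb E\max_{i,s}\mathbb E\big[f_{t+1}(i,s)^2\mid\mathcal F_{t-1}\big]\le e^{-n_t/12}+e^{-\eta n_t}, \tag{11}
$$

which is negligible.

*Step 5: exact observations.* Apply Lemma A.2 with $Q=N^2$, $K=N^3$, and the $Nm^N$ pairs $(i,s)$ as index set. The variable $\xi$ consists of $s^*$ and the data generating $\mathcal F_T$. Since $(K+2)^T=\exp(O(\log^3N))$, (11) shows that the resulting perturbation $W$ has negligible $\mathbb E\|W\|_\infty$. Define

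$$
u=\frac{u^0+W+1/N}{1+2/N}.
$$

By (10) and $a_1>a$, this game belongs to $\mathcal G(N,m,a)$ and has equilibrium $s^*$, except with negligible probability.

Run the rule on $u$, extending it arbitrarily to tables outside the class. Linear queries to $u$ are equivalent to linear queries to $u^0+W$. The lemma gives a profile $\tilde x$, determined by $\mathcal F_T$ and an independent seed, such that the laws of $(s^*,x(T+1))$ and $(s^*,\tilde x)$ are within $T/(2\sqrt N)=o(1)$ in total variation.

Given $\mathcal F_T$ and the seed, the variables $1-\tilde x_{is_i^*}\in[0,1]$ are independent. Writing $q_i=q_{i,T+1}$, their conditional means are at least

$$
\min\{q_i,1-q_i\}\ge q_i\mathbf 1\{q_i\le\eta\}.
$$

The variables on the right are themselves independent, with mean at least $\frac34\varepsilon_{T+1}$ by (7). We apply Chernoff's bound first to them, and then conditionally to the $1-\tilde x_{is_i^*}$. Except with negligible probability, this gives $\sum_i(1-\tilde x_{is_i^*})\ge\frac14\varepsilon_{T+1}N$.

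Thus, with probability $1-o(1)$, the game is in the class and

$$
\|x(T+1)-x^*\|\ge\tfrac12\varepsilon_0Ne^{-c\sqrt{T+1}}.
$$

The game is independent of the rule's seed, so averaging yields a fixed game with the stated property. ∎

We next prove the regret bound behind Theorem 2. It concerns a single player facing arbitrary signals.

**Proposition 5.** *Let $b\in(0,1)$ and $0<c<c_*(b)$. If $\kappa$ is small enough and $t_0$ is large enough, there is $C_0$ such that, for every sequence $\hat v(t)\in[0,1]^m$, every action $k$ and every $T$, Algorithm 1 satisfies*

$$
\sum_{t=1}^Te^{c\sqrt t}\Big[\hat v_k(t)-\langle\hat v(t),x(t)\rangle-b\big(1-x_k(t)\big)\Big]\le C_0+T.
$$

**Proof.** Note that $\min_ky_k-M\le\Phi(y)\le\min_ky_k$. We show by induction that, in every round $t\ge t_0$,

$$
\Phi(y)\ge\kappa\log(1+Y). \tag{12}
$$

This keeps all credits nonnegative. The proposition then follows by telescoping $w_{t+1}y_k(t+1)=w_ty_k(t)+w_t\Delta_k(t)+1$, since the rounds before $t_0$ contribute at most a constant.

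Nonnegative credits give $Y\le me^{\delta_0\ell_t}$, so (12) holds at $t_0$. Assume it holds in round $t$, and use primes for round $t+1$. Write $\ell=\ell_t$ and $\rho=w_t/w_{t+1}$. Then

$$
\rho=1-\nu/\ell+O(\ell^{-2}),\qquad \ell'=\ell+O(1/\ell),\qquad y'=\rho(y+\Delta)+\rho e^{-\ell}\mathbf 1,
$$

and $\Delta\in[-1,2]^m$. Below, $C$ denotes constants independent of $\kappa$, $M$ and $t_0$. Put $\bar\gamma=\max\gamma$ and, for $k\ne j$,

$$
g_k=\hat v_k-\hat v_j,\qquad \gamma_k=\gamma(z_k),\qquad Z=\sum_{k\ne j}Y_k\big(1+\theta(\gamma_k)(g_k+b)\big).
$$

For $|g|\le1$, convexity gives $e^{rg}\le\cosh r+g\sinh r$. Equivalently,

$$
e^{rg-\Lambda_b(r)}\le1+\theta(r)(g+b). \tag{13}
$$

In particular, all terms of $Z$ are positive.

*Step 1: the left side of (12).* We have $\|p\|_2^2\le p_j$, $p_j-p_k\ge1-2(1-p_j)$ and $\sum_k\sigma_k\le1/4$. Therefore

$$
\begin{aligned}
\langle p,\Delta\rangle&=\sum_{k\ne j}\sigma_k\big(g_k+b(p_j-p_k)\big)+b(1-\|p\|_2^2)\\
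&\ge\kappa\frac{Z-Y}{1+Y}+\frac b2(1-p_j).
\end{aligned}
$$

By (12) and concavity of the logarithm,

$$
\Phi(y)+\langle p,\Delta\rangle\ge\kappa\log(1+Z)+\tfrac b2(1-p_j).
$$

Call the round *contested* if the two smallest credits differ by less than $2M+4$. Whenever they differ by at least $2M$, the minimizer defining $\Phi$ is the leader's vertex. In an uncontested round with $t$ large, the minimizer is thus $e_j$ for both $y$ and $y'$, and

$$
\Phi(y')=\rho\big(\Phi(y)+\langle p,\Delta\rangle\big)+\rho e^{-\ell}.
$$

In any round, strong convexity of the objective defining $\Phi$ gives

$$
\Phi(y+\Delta)\ge\Phi(y)+\langle p,\Delta\rangle-\frac{\|\Delta\|_2^2}{4M}\ge\Phi(y)+\langle p,\Delta\rangle-\frac mM.
$$

Directly from the definition, $\Phi(\rho\tilde y)\ge\rho\Phi(\tilde y)-(1-\rho)M$ for every $\tilde y$. Take $t_0$ so large that $\rho\ge1/2$ and $(1-\rho)M\le m/M$. Combining these facts,

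$$
\Phi(y')\ge\rho\kappa\log(1+Z)+\frac b4(1-p_j)+\frac{e^{-\ell}}2-\frac{2m}M\mathbf 1\{\text{contested}\}. \tag{14}
$$

*Step 2: the right side of (12).* For $k\neq j$,

$$
y_k'/\ell'=z_k+(\Delta_k-\nu z_k)/\ell+O\big((1+z_k)/\ell^2\big).
$$

Since $\Gamma$ is bounded and $\gamma$ is Lipschitz with compact support,

$$
\ell'\Gamma(y_k'/\ell')=\ell\Gamma(z_k)+\gamma_k(\Delta_k-\nu z_k)+O(1/\ell) \tag{15}
$$

uniformly in $z_k\ge0$. For bounded $z_k$ this is Taylor's formula. For large $z_k$, both arguments of $\Gamma$ lie beyond the support of $\gamma$.

Let $Y_k'=e^{-\ell'\Gamma(y_k'/\ell')}$. If $z_k>z_1$, then $\Gamma(z_k)\ge1$, and (15) gives $Y_k'\le Ce^{-\ell}$. If $z_k\le z_1$, we use

$$
\Delta_k\ge b-g_k-2(1-x_j),\qquad 1-x_j\le1-p_j+\frac\kappa{1-b}.
$$

Together with (15), (13) and (5), these give

$$
Y_k'\le Y_k\big(1+\theta(\gamma_k)(g_k+b)\big)(1-3\delta)\exp\big(2\bar\gamma(1-p_j)+C\kappa+C/\ell\big).
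$$

For $\kappa$ small and $t_0$ large, $(1-3\delta)e^{C\kappa+C/\ell}\le1-2\delta$. Since $\Gamma$ is nondecreasing, the new leader has the largest $Y_k'$, so $Y'\le\sum_{k\ne j}Y_k'$. Hence

$$
\log(1+Y')\le\log\big(1+(1-2\delta)Z\big)+2\bar\gamma(1-p_j)+Ce^{-\ell}. \tag{16}
$$

*Step 3: comparison.* We use the elementary inequalities

$$
\log\frac{1+Z}{1+(1-2\delta)Z}\ge\frac{2\delta Z}{1+Z},\qquad \log(1+Z)\le\frac Z{1+Z}\big(1+\log(1+Z)\big).
$$

As $Z\le Ce^{\delta_0\ell}$, we have $(1-\rho)(1+\log(1+Z))\le\nu\delta_0+O(1/\ell)\le\delta$. It follows that

$$
\rho\log(1+Z)-\log\big(1+(1-2\delta)Z\big)\ge\frac{\delta Z}{1+Z}.
$$

Choose $\kappa$ so that $2\bar\gamma\kappa\le b/4$ and $C\kappa\le1/2$, with $C$ as in (16). Then (14) and (16) give

$$
\Phi(y')-\kappa\log(1+Y')\ge\frac{\kappa\delta Z}{1+Z}-\frac{2m}M\mathbf 1\{\text{contested}\}.
$$

By the choice of $M$, this is nonnegative unless the round is contested and $Z<1$.

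In that remaining case, let $k\ne j$ have the second smallest credit. By (13), $Y_k\le e^{2\bar\gamma}Z\le e^{2\bar\gamma}$. Since $\Gamma(z)\le\bar\gamma z-\delta_0$ for $z\ge0$, this forces $y_k\ge\delta_0\ell/\bar\gamma-2$. All credits are therefore at least $\delta_0\ell/\bar\gamma-2M-6$, so $\Phi(y')$ is bounded below by a quantity tending to infinity with $t$. Meanwhile, (16) bounds $\log(1+Y')$ by a constant. So (12) is preserved in this case too, once $t_0$ is large. ∎

**Proof of Theorem 2.** Choose $b\in(0,a)$ and $c_1$ with $c<c_1<c_*(b)$, and run Algorithm 1 with parameters $(b,c_1)$. Apply Proposition 5 to player $i$ with $k=s_i^*$, sum over $i$, and take expectations. By (H) and (2),

$$
\frac{a-b}2\sum_{t=1}^Te^{c_1\sqrt t}\,\mathbb E\|x(t)-x^*\|\le N(C_0+T).
$$

Keep only the last term on the left. Since $(C_0+T)e^{-(c_1-c)\sqrt T}$ is bounded, the theorem follows. ∎

**Proof of Corollaries 3 and 4.** For $c>c_*(a)$, Theorem 1 with $N\to\infty$ gives $R_t\ge\alpha e^{-c\sqrt t}$. For $c<c_*(a)$, Theorem 2 gives $R_t\le Ce^{-c\sqrt t}$. This proves the first limit.

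A profile drawn from $x$ equals $s^*$ with probability between $1-\frac12\|x-x^*\|$ and $\exp(-\frac12\|x-x^*\|)$. If $c'<c<c_*(a)$, Theorem 2 makes the success probability tend to one at $t=\lceil(\log N/c')^2\rceil$. If $c'>c>c_*(a)$ and $t\le(\log N/c')^2$, Theorem 1 gives a game in which $\|x(t)-x^*\|\ge\alpha N^{1-c/c'}$ with probability $1-o(1)$. The success probability then tends to zero. This proves the second limit.

For Corollary 4, take $c>c_*(a)$ and $t=\lfloor(\log N/c)^2\rfloor$. Theorem 1 gives $C_Ne^{-\mu t^{1-\beta}}\ge\alpha/2$ for large $N$. Now let $c\downarrow c_*(a)$. ∎

## 5. Conclusions

For a fixed margin and a fixed number of actions, the best worst-case rate of convergence to a globally strict equilibrium, per player and uniformly in the number of players, is $\exp(-(c_*(a)+o(1))\sqrt t)$. Exact observations and central coordination improve neither the exponent $1/2$ nor its coefficient.

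Our algorithm needs a lower bound on the margin, and we have not optimized its multiplicative constant. We do not know whether $c_*(a)$ can be attained when $a$ is unknown. We also leave open the optimal coefficient under unbounded noise, and the optimal rate when players observe only their realized payoffs.

## Appendix A. Auxiliary results

The first lemma shows where the constant $c_*$ enters the lower bound.

**Lemma A.1.** *In Step 1 of the proof of Theorem 1, where $c_1>c_*(b)$, both inequalities in (7) hold for all $t\ge1$ if $\varepsilon_0$ is small enough.*

**Proof.** The function $\Lambda'$ is increasing. Comparing an upper Riemann sum with its integral and using (4),

$$
\mathbb E[g_t\mid t\le\tau<\infty]=\sum_{k\ge t}\frac{\varepsilon_k-\varepsilon_{k+1}}{\varepsilon_t}\Lambda'\Big(\lambda\frac{\varepsilon_k}{\varepsilon_t}\Big)\ge\int_0^1\Lambda'(\lambda r)\,dr=b.
$$

For the second inequality, let $E=\{q_t>\eta\}$. This event is the intersection of $\{\tau\ge t\}$ with an event determined by the player's signs $g_1,\dots,g_{t-1}$. Since $\mathbb Eq_t=\varepsilon_t$ and $\mathbb P(\tau=\infty)\ge1/2$, Markov's inequality gives $\mathbb P(E\mid\tau=\infty)\le2\varepsilon_t/\eta$.

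Fix a finite $k\ge t$ and put $\mu=c_1/(2\sqrt t)$. By (6), the log-likelihood ratio of these signs under $\tau=k$ against $\tau=\infty$ is

$$
L=\sum_{l<t}\big(r_lg_l-\Lambda(r_l)\big),\qquad r_l=\lambda\frac{\varepsilon_k}{\varepsilon_l}\le\lambda e^{-\mu(t-l)}.
$$

The function $I(r)=r\Lambda'(r)-\Lambda(r)$ is nonnegative and increasing for $r\ge0$. By (4),

$$
\mathbb E[L\mid\tau=k]=\sum_{l<t}I(r_l)\le\frac1\mu\int_0^\lambda\frac{I(r)}r\,dr=\frac1\mu\int_0^\lambda h_b(r)\,dr=\frac{c_*(b)^2}{c_1}\sqrt t.
$$

Moreover, $\operatorname{Var}(L\mid\tau=k)\le\sum_lr_l^2\le\lambda^2\sqrt t/c_1$.

Put $L_0=c_1\sqrt t+\frac12\log(1/\varepsilon_0)$. A change of measure, Chebyshev's inequality and $(x+y)^2\ge4xy$ give

$$
\begin{aligned}
\mathbb P(E\mid\tau=k)&\le\mathbb P(L>L_0\mid\tau=k)+e^{L_0}\,\mathbb P(E\mid\tau=\infty)\\
&\le\frac{\lambda^2}{2\big(c_1^2-c_*(b)^2\big)\log(1/\varepsilon_0)}+\frac{2\sqrt{\varepsilon_0}}\eta.
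\end{aligned}
$$

For small $\varepsilon_0$ this is at most $\eta^2/4$, uniformly in $t$ and $k$. Finally,

$$
\eta\,\mathbb P(E)\le\mathbb E[q_t\mathbf 1_E]=\mathbb P(E,\ t\le\tau<\infty)\le\eta^2\varepsilon_t/4. \qquad∎
$$

The second lemma shows that a small perturbation hides, even from exact linear queries, terms that are unlikely to be seen at any single entry.

**Lemma A.2.** *Let $\xi$ be a random variable with finitely many values, let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_T\subseteq\sigma(\xi)$, and let $\mathcal I$ be a finite set. Let $f_1,\dots,f_{T+1}\in\mathbb R^{\mathcal I}$ be functions of $\xi$. Suppose that, for $1\le l\le T$, $f_l$ is $\mathcal F_l$-measurable and*

$$
\mathbb E\max_{\iota\in\mathcal I}\mathbb E\big[f_{l+1}(\iota)^2\mid\mathcal F_{l-1}\big]\le D.
$$

*For every $K\ge1$ there is a random vector $W\in\mathbb R^{\mathcal I}$ with the following properties.*

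1. *$\mathbb E\|W\|_\infty\le2T\sqrt{D(K+2)^T\log(2|\mathcal I|)}$.*
2. *Suppose a randomized algorithm makes $T$ adaptive rounds of at most $Q$ exact linear queries to $\sum_lf_l+W$ and outputs $\hat x$. Then there is $\tilde x$, determined by $\mathcal F_T$ and a seed independent of $\xi$, such that the laws of $(\xi,\hat x)$ and $(\xi,\tilde x)$ are within $\frac T2\sqrt{Q/K}$ in total variation.*

**Proof.** Let $\zeta_1,\dots,\zeta_T$ be independent standard Gaussian vectors in $\mathbb R^{\mathcal I}$, independent of $\xi$. Set $F_{T+1}=f_{T+1}$ and, for $l=T,\dots,1$,

$$
\Sigma_l=\mathbb E[F_{l+1}F_{l+1}^\top\mid\mathcal F_{l-1}],\qquad B_l=(K\Sigma_l)^{1/2},\qquad F_l=f_l+B_l\zeta_l+F_{l+1}.
$$

Thus $F_{l+1}$ depends only on $\xi,\zeta_{l+1},\dots,\zeta_T$. Take $W=\sum_lB_l\zeta_l$, so that $F_1=\sum_lf_l+W$.

*Size.* Put $D_l=\mathbb E\max_\iota\Sigma_l(\iota,\iota)$, so that $D_T\le D$. For $l<T$, the vector $\zeta_{l+1}$ is centered and independent of $(\xi,F_{l+2})$. Hence

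$$
\Sigma_l(\iota,\iota)\le2\,\mathbb E[f_{l+1}(\iota)^2\mid\mathcal F_{l-1}]+(K+2)\,\mathbb E[\Sigma_{l+1}(\iota,\iota)\mid\mathcal F_{l-1}].
$$

So $D_l\le2D+(K+2)D_{l+1}$, and therefore $KD_l\le2D(K+2)^T$. The Gaussian maximal inequality and Jensen's inequality give $\mathbb E\|B_l\zeta_l\|_\infty\le\sqrt{2KD_l\log(2|\mathcal I|)}$. Summing over $l$ proves the first claim.

*Eliminating a round.* An *$l$-algorithm* is told the atom of $\mathcal F_{l-1}$, has a seed independent of $(\xi,\zeta_l,\dots,\zeta_T)$, and queries $F_l$. We turn an $l$-algorithm, $l\le T$, into an $(l+1)$-algorithm with one round fewer.

The first round is a matrix $A$ with at most $Q$ rows, determined by $\mathcal F_{l-1}$ and the seed. Write $B=B_l$ and let $B^+$ be its pseudoinverse. Let $P$ be the orthogonal projection onto the row space of $AB$, so that $ABP=AB$ and $\operatorname{rank}P\le Q$. Put $\zeta^\circ=PB^+F_{l+1}$. Almost surely $F_{l+1}$ lies in the range of $B$, so $AB\zeta^\circ=AF_{l+1}$. Consider

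$$
\tilde F_l=f_l+B(\zeta_l-\zeta^\circ)+F_{l+1}=(f_l+B\zeta_l)+(\mathrm{Id}-BPB^+)F_{l+1}.
$$

An $(l+1)$-algorithm that adds $\zeta_l$ to its seed can simulate the given algorithm on $\tilde F_l$. The first round needs no query, because $A\tilde F_l=A(f_l+B\zeta_l)$ is known. Each later query to $\tilde F_l$ costs one linear query to $F_{l+1}$.

Now condition on $\xi$, the old seed and $\zeta_{l+1},\dots,\zeta_T$. This fixes $\zeta^\circ$. The outputs on $F_l$ and on $\tilde F_l$ are then the same function of $\zeta_l$ and of $\zeta_l-\zeta^\circ$, respectively. By Pinsker's inequality, their laws differ by at most $\|\zeta^\circ\|_2/2$ in total variation. Moreover,

$$
\mathbb E\big[\|\zeta^\circ\|_2^2\mid\mathcal F_{l-1},\text{seed}\big]=\operatorname{tr}(PB^+\Sigma_lB^+)\le Q/K.
$$

So the joint law of $\xi$ and the output changes by at most $\frac12\sqrt{Q/K}$. After $T$ eliminations we have an algorithm that is told $\mathcal F_T$ and makes no queries. Its output is $\tilde x$. ∎

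## References

[1] I. Anagnostides, G. Farina, T. Sandholm, and B. H. Zhang, *A polynomial-time algorithm for variational inequalities under the Minty condition*, arXiv:2504.03432.

[2] I. Anagnostides, I. Panageas, N. Patris, and T. Sandholm, *(Doubly) exponential lower bounds for follow the regularized leader in potential games*, arXiv:2601.23248.

[3] V. Boone and P. Mertikopoulos, *The equivalence of dynamic and strategic stability under regularized learning in games*, arXiv:2311.02407.

[4] K. Chaudhuri, Y. Freund, and D. Hsu, *A parameter-free hedging algorithm*, NIPS, 2009.

[5] J. Cohen, A. Héliou, and P. Mertikopoulos, *Exponentially fast convergence to (strict) equilibrium via hedging*, arXiv:1607.08863.

[6] L. Ding and A. L. Wang, *Sharpness and well-conditioning of nonsmooth convex formulations in statistical signal recovery*, arXiv:2307.06873.

[7] C. Dwork and A. Roth, *The algorithmic foundations of differential privacy*, Foundations and Trends in Theoretical Computer Science, 9 (2014).

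[8] A. Giannou, E.-V. Vlatakis-Gkaragkounis, and P. Mertikopoulos, *On the rate of convergence of regularized learning in games: From bandits and uncertainty to optimism and beyond*, NeurIPS, 2021.

[9] P. W. Goldberg and A. Roth, *Bounds for the query complexity of approximate equilibria*, ACM Transactions on Economics and Computation, 4 (2016).

[10] H. Hadiji, S. Sachs, T. van Erven, and W. M. Koolen, *Towards characterizing the first-order query complexity of learning (approximate) Nash equilibria in zero-sum matrix games*, arXiv:2304.12768.

[11] M. Kapralov and R. Panigrahy, *Prediction strategies without loss*, NIPS, 2011.

[12] G. Lorden, *Procedures for reacting to a change in distribution*, Annals of Mathematical Statistics, 42 (1971).

[13] K. Lotidis, A. Giannou, P. Mertikopoulos, and N. Bambos, *Accelerated regularized learning in finite N-person games*, arXiv:2412.20365.

[14] P. Mertikopoulos and Z. Zhou, *Learning in games with continuous action sets and unknown payoff functions*, Mathematical Programming, 173 (2019).

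[15] P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson, *On data structures and asymmetric communication complexity*, Journal of Computer and System Sciences, 57 (1998).

[16] A. Nemirovski, *On parallel complexity of nonsmooth convex optimization*, Journal of Complexity, 10 (1994).

[17] F. Orabona and D. Pál, *Coin betting and parameter-free online learning*, NIPS, 2016.

[18] J. Wu, H. Xu, and F. Yao, *Multi-agent learning for iterative dominance elimination: Formal barriers and new algorithms*, COLT, 2022; arXiv:2111.05486.
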